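# Recurrent Neural Language Models Approximate Every Regular Language Model After Every Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models (LMs) are mostly used conditionally: they receive a prompt and generate a continuation. Recurrent neural network (RNN) LMs are known to approximate every regular LM in total variation, using linearly bounded precision and a multi-layer output network. That guarantee, however, concerns only the empty prompt. We show that a single-layer ReLU Elman RNN with an *affine* softmax output and *logarithmically* bounded precision approximates any regular LM after *all prompts simultaneously*. After any prompt, it gives every continuation at least $e^{-\epsilon}$ times its true probability. No determinism, positivity or mixing assumption is needed. The order of the precision is optimal, and a matching upper bound on all string probabilities is unattainable at any precision.

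## 1 Introduction

One way to understand a neural LM architecture is to ask which classical families of distributions over strings it can represent. Regular LMs, those defined by probabilistic finite-state automata (PFSAs), are a basic test case. A non-deterministic PFSA has a hidden state, so predicting its next symbol requires a posterior over states. This posterior can depend on evidence from arbitrarily far back.

Svete and Cotterell (2023) relate Heaviside RNN LMs to deterministic PFSAs. Svete et al. (2024) treat non-deterministic ones. They store the automaton's unnormalized state probabilities in a ReLU Elman RNN with linearly bounded precision. An output function that divides by a norm, or takes a logarithm, then gives exact simulation. Their final theorem replaces this function by a multi-layer perceptron (MLP) and attains total variation distance below any $\epsilon>0$.

Total variation, however, is insensitive to long prompts, since every LM is $\epsilon$-close to one with finite support. Indeed, the hidden states of Svete et al. (2024) tend to zero as the prompt grows, so the prediction of their MLP tends to a limit that ignores the prompt. Existing guarantees that hold uniformly in time assume that the posterior forgets the past (Bishop and Bonilla, 2023; Feng and Meng, 2026). This excludes even a mixture of two unigram models.

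We remove these restrictions. Our main result, Theorem 4, gives for every trim PFSA $\mathcal A$ and every $\epsilon>0$ one real-time ReLU Elman LM $\mathcal R$ such that

$$p_{\mathcal R}(\text{continuation}\mid\text{prompt})\ \ge\ e^{-\epsilon}\,p_{\mathcal A}(\text{continuation}\mid\text{prompt})$$

for all prompts of positive probability and all continuations. This strengthens the approximation theorem of Svete et al. (2024) in four ways at once:

1. It holds after every prompt.
2. It bounds each string's probability multiplicatively, and hence bounds both total variation and KL divergence.
3. The precision is logarithmic instead of linear.
4. The output function is affine instead of an MLP.

We also show that the precision cannot be lowered and that the inequality cannot be made two-sided. Figure 1 shows the steps of the argument.

| Theorem 1 → | Theorem 2 → | Theorem 3 → | Theorem 4 |
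|---|---|---|---|
| Deep recurrences collapse to one layer | Exact tracking without underflow | Tracking with logarithmic precision | Affine softmax approximation after every prompt |

*Figure 1: The route to the main result. Theorems 5 and 6 give the matching limits.*

## 2 Preliminaries

### 2.1 Language Modeling

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. An autoregressive LM specifies distributions $p(\cdot\mid u)$ over $\overline\Sigma$ for $u\in\Sigma^*$. The probability of the **continuation** $v\in\Sigma^*$ after $u$ is

$$p^u(v)=p(\mathrm{EOS}\mid uv)\prod_{i=1}^{|v|}p(v_i\mid uv_{<i}).$$

For empty $u$ we write $p(v)$. Two LMs are **weakly equivalent** if they give every string the same probability.

### 2.2 Regular Language Models

A **PFSA** $\mathcal A$ has a set $Q$ of $n$ states, an initial row vector $\lambda$, transition matrices $T^a$ for $a\in\Sigma$, and a final column vector $\rho$. All entries are nonnegative rationals. With $T=\sum_aT^a$, we require $\lambda\mathbf 1=1$ and $T\mathbf 1+\rho=\mathbf 1$.

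Write $T^u=T^{u_1}\cdots T^{u_{|u|}}$, and call $x(u)=\lambda T^u$ the **forward vector**. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\langle x\rangle=x/\|x\|$. A **prompt** is a string $u$ with $x(u)\ne0$, and its **posterior** is $\mu(u)=\langle x(u)\rangle$. After a prompt $u$,

$$p_{\mathcal A}(a\mid u)=\mu(u)T^a\mathbf 1,\qquad p_{\mathcal A}(\mathrm{EOS}\mid u)=\mu(u)\rho,\qquad p^u_{\mathcal A}(v)=\mu(u)T^v\rho .$$

The PFSA is **trim** if every state lies on an accepting path of positive weight. Then $T^n\mathbf 1<\mathbf 1$ entrywise, so $T$ has spectral radius below one and $\sum_{j\ge0}T^j\rho=\mathbf 1$. Any PFSA whose string probabilities sum to one becomes trim when its unreachable states are deleted. Trim PFSAs therefore define all **regular LMs**.

**Definition 1.** An LM $p$ **$\epsilon$-covers** a trim PFSA $\mathcal A$ if $p^u(v)\ge e^{-\epsilon}p^u_{\mathcal A}(v)$ for every prompt $u$ and every $v\in\Sigma^*$.

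Since $p^u$ has total mass at most one, covering implies, for every prompt $u$ and every $a\in\overline\Sigma$,

$$\mathrm{TVD}(p^u_{\mathcal A},p^u)\le1-e^{-\epsilon}<\epsilon,\qquad \mathrm{KL}(p^u_{\mathcal A}\,\|\,p^u)\le\epsilon,\qquad p(a\mid u)\ge e^{-\epsilon}p_{\mathcal A}(a\mid u).\tag{1}$$

Here TVD is half the $\ell_1$ distance. The last inequality follows by summing over continuations that begin with $a$, or by taking the empty continuation if $a=\mathrm{EOS}$.

### 2.3 Recurrent Neural Language Models

An **Elman RNN** has rational parameters, an initial state $h_0\in\mathbb Q^D$, and the recurrence

$$h_t=\mathrm{ReLU}(Uh_{t-1}+V[\![y_t]\!]+b),$$

where $[\![y_t]\!]$ is the one-hot vector of the $t$-th symbol. It runs in real time, with one update per symbol. We write $h(u)$ for its state after $u$.

An **Elman LM** applies an **output function** $F$ to $h(u)$ and normalizes the result. The normalization is softmax or sparsemax, the Euclidean projection onto the probability simplex.

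The **precision** of a rational vector is the largest number of bits needed to write one of its entries as a fraction. An RNN has **linearly** or **logarithmically bounded precision** if the precision of $h(u)$ is $O(1+|u|)$ or $O(\log(2+|u|))$, respectively.

**Piecewise linear machines.** A **PL map** is a composition of rational affine maps and coordinatewise ReLUs. Minima, maxima and the median of three numbers are PL maps; we apply them to vectors coordinatewise. Clearing denominators layer by layer gives the following fact.

> **(D)** For each PL map $G$ there is a positive integer $c$ such that, if the entries of $z$ have common denominator $N$, then those of $G(z)$ have common denominator $cN$.

A **PL machine** consists of an initial state $z_0\in\mathbb Q^d$ and PL maps $G_a\colon\mathbb R^d\to\mathbb R^d$. Its states satisfy $z(ua)=G_a(z(u))$. It is **bounded** if its set of reachable states is bounded.

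## 3 Exact Simulation

We first show that a bounded recurrence gains no expressive power from depth. This lets us describe all later constructions as PL machines.

**Theorem 1.** *For every bounded PL machine and PL map $H$, there are an Elman RNN with bounded hidden states and a rational matrix $E$ such that $Eh(u)=H(z(u))$ for all $u\in\Sigma^*$. If the machine has linearly or logarithmically bounded precision, so does the RNN. If $H$ is a ReLU network with $m\ge1$ hidden units, the hidden size is $O(m)$, with a constant depending only on the maps $G_a$ and the depth of $H$.*

*Proof intuition.* Any composition of the $G_a$ can be rewritten with a depth that depends only on $d$. For large $k$, the effect of $k$ symbols can therefore be computed in $k$ layers. The RNN starts this computation for every possible sequence of $k$ future symbols and discards the wrong guesses as the input arrives. Appendix A gives the proof.

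### 3.1 Tracking the Posterior Without Division

A PL map cannot normalize the forward vector. It could multiply the vector by 8 whenever its norm falls below a threshold, but this rule is discontinuous, and any continuous version of it fails near the threshold. We therefore keep three copies with different thresholds.

For a nonzero vector $v\ge0$ and $k\in\{0,1,2\}$, let $N_k(v)$ be the unique multiple $8^iv$, $i\in\mathbb Z$, whose norm lies in $(2^{-k-3},2^{-k}]$. Set $N_k(0)=0$.

**Definition 2.** A **code** for $v$ is a triple $(r_0,r_1,r_2)$ of vectors with entries in $[0,1]$ such that $r_k=N_k(v)$ for at least two $k$. A **tracker** for $x\in\mathbb R^Q_{\ge0}$ consists of a code for $x_S$ for each $S\subseteq Q$, where $x_S$ is $x$ with the entries outside $S$ set to zero.

**Theorem 2.** *For every PFSA and every $a\in\Sigma$, there is a PL map that sends any tracker for any $x\ge0$ to a tracker for $xT^a$.*

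*Proof intuition.* A vector is near at most one of the three thresholds, so a median removes the influence of the faulty copy. The subsets deal with symbols that rule out the likely states: the remaining states are already stored at their own scale. Appendix B gives the proof.

### 3.2 Sparsemax-normalized Elman LMs

The exact output functions of Svete et al. (2024) are singular at the origin, where their hidden states accumulate. Trackers remove this singularity.

**Corollary 1.** *Every regular LM is weakly equivalent to a sparsemax Elman LM with linearly bounded precision and a globally Lipschitz output function.*

*Proof intuition.* The correct copies in a code have norm above $1/32$, where normalization is Lipschitz. See Appendix B.

## 4 Approximate Simulation

### 4.1 Approximation with Logarithmic Precision

An exact tracker may gain a constant number of bits with each symbol. To save bits we must round. Rounding errors need not be forgotten, so their sum over all time must be small.

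**Theorem 3.** *For every PFSA, trim or not, there are PL maps $(G_a)_{a\in\Sigma}$ with the following property. For each $\delta>0$, some initial state makes them a bounded PL machine of logarithmically bounded precision. After every prompt $u$, a fixed set of its coordinates holds a code for a nonzero vector $x'$ with $\|\langle x'\rangle-\mu(u)\|\le\delta$.*

*Proof intuition.* We cut the input into blocks whose length grows logarithmically. A background computation maintains the forward vector in floating point and rounds once per block, with summable relative errors. It also builds a fresh tracker once per block. The current tracker supplies predictions in the meantime and is replaced before it accumulates too many bits. Appendix C gives the proof.

### 4.2 Approximation with an Affine Softmax Output

We can now state the main result.

**Theorem 4.** *For every trim PFSA $\mathcal A$ and every $\epsilon\in(0,1)$, there is a real-time ReLU Elman LM that $\epsilon$-covers $\mathcal A$ and has*

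- *a rational affine output function followed by softmax,*
- *logarithmically bounded precision and bounded hidden states, and*
- *hidden size $O_{\mathcal A}(\epsilon^{-1/2}\log(2/\epsilon))$.*

*Its continuation probabilities sum to one after every string.*

*Proof intuition.* Theorem 3 gives accurate next-symbol probabilities, but a small loss per symbol would accumulate along a continuation. We therefore approximate the tilted LM proportional to $\gamma^{|y|}p_{\mathcal A}(y)$, with $\gamma$ slightly above one. The tilt pays for the loss at each step, and its normalizing constant is close to one after every prompt. Appendix D gives the proof.

### 4.3 Optimality

Standard distinguishability arguments show that the precision in Theorem 4 and in Corollary 1 has optimal order.

**Theorem 5.** *There are trim two-state PFSAs $\mathcal A_1,\mathcal A_2$ such that the following holds for Elman LMs with arbitrary output functions.*

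1. *If the LM $\frac1{10}$-covers $\mathcal A_1$, its maximum precision on strings of length at most $t$ is $\Omega(\log t)$.*
2. *If it is weakly equivalent to $\mathcal A_2$, this precision is $\Omega(t)$.*

Nor can the covering inequality be made two-sided, even for the empty prompt.

**Theorem 6.** *There is a trim two-state PFSA $\mathcal A_3$ of full support such that every softmax Elman LM with a Lipschitz output function, even with real weights, satisfies*

$$\max_{|y|\le t}\left|\log_2\frac{p_{\mathcal R}(y)}{p_{\mathcal A_3}(y)}\right|\ \ge\ \frac t4-O(1).$$

*Proof intuition.* Changing the last symbol changes the network's logits by a bounded amount. It can change the automaton's log-probabilities by an amount linear in $t$. Appendix E proves both theorems.

## 5 Discussion

**The role of precision.** Three notions of simulation need three different amounts of precision. Total variation at the empty prompt needs only constant precision, because one can truncate to a finite set of strings and use a deterministic automaton. Accuracy after every prompt needs $\Theta(\log t)$ bits in the worst case. Exact simulation needs $\Theta(t)$ bits. Theorem 6 also shows that no ReLU MLP can replace the logarithm in the exact softmax construction of Svete et al. (2024).

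**Filtering without forgetting.** Bishop and Bonilla (2023) give time-uniform mean-square bounds for RNN filters under stationarity and contraction assumptions. Hu et al. (2024) give exact RNN filters for hidden Markov models with deterministic transitions. Feng and Meng (2026) give finite-state predictors that are accurate after every history when the transition matrix is strictly positive. They also bound the memory needed to generate continuations of bounded length.

Theorem 3 needs none of these assumptions. Taking $\rho=0$, it applies to every finite hidden Markov model with rational parameters. To read off the posterior, approximate $r\mapsto\langle r\rangle$ by a PL map on the compact set $\{r\ge0:1/32\le\|r\|\le1\}$ and take the median over the three copies. Theorem 1 then gives a linear readout that is uniformly accurate over all possible observation sequences.

**Weighted automata and normalization.** Merrill et al. (2026) compute the values of rational weighted automata with linear RNN architectures. Siems et al. (2026) identify the exponential decay of unnormalized state vectors as an obstacle to probabilistic state tracking in linear RNNs. Theorem 2 shows that ReLU alone suffices to remove this decay exactly.

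**Origins of the techniques.** Rescaling the forward vector is classical (Rabiner, 1989). Our codes adapt majority restoration (von Neumann, 1956) and the median of shifted approximations of Lu et al. (2021). Theorem 1 combines depth reduction for PL functions (Wang and Sun, 2005; Arora et al., 2018), the idea of linear speed-up (Hartmanis and Stearns, 1965), and the input masking used by Svete et al. (2024). Theorem 3 uses the string encodings of Siegelmann and Sontag (1992), iterated sawtooth maps (Telgarsky, 2016), and global rebuilding (Overmars, 1983). The tilted LM is normalized by weight pushing (Mohri, 1997).

## 6 Conclusion

One ReLU recurrent layer followed by an affine softmax can follow any regular LM after prompts of any length. Logarithmic precision is sufficient for this and, in the worst case, necessary.

## Limitations

The constant in the hidden size is at least exponential in $|Q|$, because a tracker has a code for every subset of states. The recurrent layer of Svete et al. (2024) has only $|Q||\Sigma|$ units, although they do not bound the size of their MLP. We leave open whether Theorem 4 holds with size polynomial in the automaton. Like theirs, our networks use exact rational arithmetic. We make no claim about robustness to noise or about learning the weights.

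## A Construction of an Elman RNN from a PL Machine

We use the following form of the theorem of Wang and Sun (2005), given by Koutschan et al. (2023, Theorem 2.4): *every continuous piecewise linear function $\mathbb R^d\to\mathbb R$ with finitely many pieces is an integer linear combination of maxima of at most $d+1$ of its affine pieces.*

The pieces of a PL map are rational. A binary tree computes a maximum of $d+1$ numbers with $k_0=\lceil\log_2(d+1)\rceil$ hidden ReLU layers. Values can be carried through a layer using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. Hence every PL map on $\mathbb R^d$ has a rational ReLU network with exactly $k_0$ hidden layers.

*Proof of Theorem 1.* Let $H$ have $k_1$ hidden layers and put $k=k_0+k_1$. Add a padding symbol $\bot$, with $G_\bot$ the identity. For $w\in(\Sigma\cup\{\bot\})^k$, let $G_w=G_{w_k}\circ\dots\circ G_{w_1}$. The map

$$z\mapsto\big(G_w(z),\,1,\,H(G_w(z))\big)$$

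has a network with $k$ hidden layers. By carrying the constant 1 through all layers, we can write it without biases:

$$g^{w,0}(z)=(z,1),\qquad g^{w,i}(z)=\mathrm{ReLU}\big(A^{w,i}g^{w,i-1}(z)\big),\qquad\text{output }B^wg^{w,k}(z).$$

Let $C$ be an integer bounding all these units over all reachable $z$.

**Invariant.** Write $z_t=z(y_1\cdots y_t)$. For $t\le0$, put $y_t=\bot$ and $z_t=z_0$. The RNN has a group of units for each $w$ and each $1\le i\le k$, and maintains

$$h_t^{w,i}=\mathbb 1\{y_{t-i+1}\cdots y_t=w_1\cdots w_i\}\;g^{w,i}(z_{t-i}).\tag{2}$$

We define $h_0$ by (2). Exactly one $w$ matches the last $k$ symbols, so (2) implies

$$\sum_wB^wh_t^{w,k}=(z_t,1,H(z_t)).$$

This defines $E$. It also shows that $h_t^{w,0}:=(z_t,1)$ is a linear function of $h_t$.

**Update.** Set

$$h_t^{w,i}=\mathrm{ReLU}\big(A^{w,i}h_{t-1}^{w,i-1}-C\,\mathbb 1\{y_t\ne w_i\}\,\mathbf 1\big).$$

This is an Elman recurrence. If an earlier symbol failed to match, then $h_{t-1}^{w,i-1}=0$ and the result is zero. If only $y_t$ fails to match, subtracting $C$ gives zero. Otherwise the result is $g^{w,i}(z_{t-i})$. So (2) is preserved.

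By (2), each unit is zero or a fixed PL function of an earlier machine state. This gives boundedness and, with (D), the precision claim. The number of words $w$ and the networks for the $G_w$ depend only on the $G_a$ and $k_1$, which gives the size claim. ∎

## B Proofs of Exact Simulation

Call $v\ge0$ **$k$-safe** if $v=0$ or $\|N_k(v)\|\ge2^{-k-2}$. A nonzero $v$ fails to be $k$-safe exactly when $\log_2\|v\|\in(-k,1-k)+3\mathbb Z$. These three sets are disjoint, so every $v$ is $k$-safe for at least two $k$. Neither safety nor $N_k(v)$ changes when $v$ is multiplied by a power of 8.

**Lemma 1.** *For $\alpha>0$ and $k\in\{0,1,2\}$ there is a PL map $\nu_k$ into the unit cube such that $\nu_k(v)=N_k(v)$ for every $k$-safe $v$ with $\|v\|\in\{0\}\cup[\alpha,2]$.*

*Proof.* Let $\chi_k$ equal 1 on $[2^{-k-2},2^{-k}]$, equal 0 outside $(2^{-k-3},2^{-k+1})$, and be linear on the two remaining intervals. Choose $I$ so that the exponent in the definition of $N_k(v)$ lies in $[-I,I]$ whenever $\|v\|\in[\alpha,2]$. Let $\nu_k(v)$ be

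$$\sum_{i=-I}^{I}\min\Big(8^iv,\ \chi_k\big(8^i\textstyle\sum_qv_q\big)\Big),$$

clipped coordinatewise to $[0,1]$. Clearly $\nu_k(0)=0$.

For a nonzero safe $v$ in the stated range, one $i$ has $\|8^iv\|\in[2^{-k-2},2^{-k}]$. Its term is $8^iv=N_k(v)$. Every other $i$ gives norm at least $2^{-k+1}$ or at most $2^{-k-3}$, so its term vanishes. ∎

**Lemma 2.** *Let $P$ be a nonnegative rational matrix and let $\kappa>0$. There is a PL map that sends any code for $v$ to a code for $vP$, provided $vP=0$ or $\kappa\|v\|\le\|vP\|\le\|v\|$.*

*Proof.* Take $\alpha=\kappa/32$ in Lemma 1 and put

$$r'_k=\mathrm{median}\big(\nu_k(r_0P),\,\nu_k(r_1P),\,\nu_k(r_2P)\big).$$

Suppose $vP$ is $k$-safe. At least two indices $l$ have $r_l=N_l(v)$. For these, $r_lP$ is a power of 8 times $vP$, and its norm is zero or lies in $[\alpha,1]$. Hence $\nu_k(r_lP)=N_k(vP)$ for both, and so $r'_k=N_k(vP)$. This applies to at least two $k$. ∎

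From now on, $M$ is an even common denominator of the automaton's weights.

*Proof of Theorem 2.* Fix $S$. Let $P$ be $T^a$ with the columns outside $S$ set to zero, and let $S^-$ index the nonzero rows of $P$. Then $(xT^a)_S=x_{S^-}P$. Each nonzero row of $P$ has sum in $[1/M,1]$, so

$$\|x_{S^-}\|/M\le\|x_{S^-}P\|\le\|x_{S^-}\|.$$

Apply Lemma 2 to the code for $x_{S^-}$, in parallel for all $S$. ∎

*Proof of Corollary 1.* Start with the tracker $(N_k(\lambda_S))_{S,k}$ and apply Theorem 2. This is a bounded PL machine, and it has linearly bounded precision by (D). By Theorem 1, a code $(r_0,r_1,r_2)$ for $x(u)$ is a linear function of an Elman hidden state.

Let $P$ have columns $T^a\mathbf 1$, $a\in\Sigma$, and $\rho$. The output function clips each $r_k$ to the unit cube and returns

$$\operatorname*{median}_{k}\ \frac{r_kP}{\max(\|r_k\|,1/32)}.$$

This function is globally Lipschitz. After a prompt $u$, two of the three arguments equal $p_{\mathcal A}(\cdot\mid u)$, which sparsemax leaves unchanged. A string that is not a prompt receives a zero factor at its first impossible symbol. ∎

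We will also need to build a tracker for a given vector.

**Lemma 3.** *Let $x\ge0$ satisfy $\|x\|\le1$, and let its nonzero entries be at least $2^{-\ell}$. A tracker for $x$ is obtained by applying one fixed PL map, then a second one $\ell$ times, then a third.*

*Proof.* For each $S$, the vector $(x_S,1)$ has norm in $[1,2]$, so Lemma 1 gives a code for it. Use Lemma 2 with $\kappa=1/2$ to halve the last coordinate $\ell$ times. Either $x_S=0$ or $\|x_S\|\ge2^{-\ell}$. So Lemma 2, again with $\kappa=1/2$, can delete the last coordinate. ∎

## C Proof of Approximation with Logarithmic Precision

In this appendix, all implicit constants depend only on $\mathcal A$.

### C.1 Programs

A **program** has finitely many control states and rational registers. An instruction applies a PL map to the registers. It then chooses the next control state according to a flag register, which must hold 0 or 1.

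If the registers stay bounded, one step of a program is a single PL map on the registers and the one-hot control state. To see this, evaluate all instructions in parallel and select the active one using

$$sz=\mathrm{ReLU}\big(z-C(1-s)\big)-\mathrm{ReLU}\big(-z-C(1-s)\big),$$

which is valid for $s\in\{0,1\}$ and $|z|\le C$. The same identity updates the control state. A bounded program that executes $O(1)$ instructions per input symbol is therefore a bounded PL machine.

We use three data types. Each can be copied or reset in one instruction.

**Counters.** An integer $i\ge0$ is stored as $z=2^{-i}$. Incrementing and decrementing are linear maps, and $\mathrm{ReLU}(2z-1)$ is the zero test. Counters control all loops.

**Queues.** Number the symbols $1,\dots,|\Sigma|$ and let $B=2|\Sigma|+2$. Store $a_1\cdots a_j$ as

$$(z,z')=\Big(\sum_{i=1}^j2a_iB^{-i},\ B^{-j}\Big).$$

Appending $a$ gives $(z+2az'/B,\ z'/B)$. The value $Bz$ is zero for the empty queue and lies in $[2a_1,2a_1+1]$ otherwise. These sets are separated, so PL maps test emptiness and identify $a_1$ exactly. Removing $a_1$ gives $(Bz-2a_1,\ Bz')$.

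**Words.** Suppose a counter holds $L$, and let $W=M^L$. A **word** is a multiple of $W^{-O(1)}$ of magnitude $O(1)$. Addition, subtraction and halving take one instruction. The following operations take $O(L)$ instructions whenever their inputs and outputs are words.

- *Multiplication or division by $W$.* Multiply or divide by $M$ a total of $L$ times.
- *Comparison.* If $x,y$ are multiples of $W^{-c}$, start with $z=\min(1,\mathrm{ReLU}(x-y))$ and apply $z\mapsto\min(1,Mz)$ a total of $cL$ times. The result is $\mathbb 1\{x>y\}$.
- *Rounding to a nearest multiple of $W^{-j}$, for constant $j$.* Let $\tau(z)$ be the distance from $z$ to $\mathbb Z$. It agrees with a PL map on any bounded interval, and $\tau(M\tau(z))=\tau(Mz)$. Thus $jL$ iterations compute $\tau(W^jx)$ from $\tau(x)$. Dividing by $W^j$ gives the distance $\Delta(x)$ from $x$ to $W^{-j}\mathbb Z$. Return $x+\Delta(x)$ if $\Delta(x+\Delta(x))=0$, and $x-\Delta(x)$ otherwise.

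All intermediate values have magnitude $O(1)$ and precision $O(L)$.

### C.2 Floating-Point Forward Vectors

Assume $W\ge2n+2$. A **float** of radix $W$ is zero or a number $mW^{-\xi}$, where $m\in[1/W,1]\cap W^{-4}\mathbb Z$ and $\xi$ is an integer with $|\xi|=O(W)$. We store it as the two words $m$ and $\xi/W$, and store zero as $(0,0)$.

A float can be converted exactly to radix $W^2$ in $O(L)$ instructions. Write $\xi=2\xi'+j$ with $j\in\{0,1\}$, finding $j$ by testing whether $\xi/(2W)$ is a multiple of $1/W$. The new pair of words is $(mW^{-j},\ \xi'/W^2)$.

**Lemma 4.** *Given a vector $\tilde x$ of floats and a queue holding $w\in\Sigma^L$, a program computes in $O(L)$ instructions a vector $\tilde x'$ of floats such that, entrywise,*

$$e^{-1/W^2}\,\tilde xT^w\ \le\ \tilde x'\ \le\ e^{1/W^2}\,\tilde xT^w.$$

*Proof.* Write $\tilde x_q=m_qW^{-\xi_q}$. Start with the matrix $\mathrm{diag}(m_q)$ and multiply it on the right by $T^{w_1},\dots,T^{w_L}$. This gives the words $c_{qq'}=m_qT^w_{qq'}$. The entries of $T^w$ are multiples of $1/W$, so each $c_{qq'}$ is zero or lies in $[W^{-2},1]$.

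Fix $q'$. If all $c_{qq'}$ vanish, output zero. Otherwise consider only those $q$ with $c_{qq'}\ne0$, let $\xi$ be their least exponent, and compute the word

$$s=\sum_{q:\ \xi_q\le\xi+4}c_{qq'}W^{\xi-\xi_q}\ \in\ [W^{-2},n].$$

The omitted terms total at most $nW^{-5}\le nW^{-3}s$. Choose $i\in\{-1,0,1\}$ with $W^is\in[1/W,1]$. Round $W^is$ to a nearest multiple $m'$ of $W^{-4}$, which lies in the same interval. Output $m'W^{-(\xi+i)}$.

The ratio of the output to $(\tilde xT^w)_{q'}$ lies in $[1-(n+1)W^{-3},\ 1+W^{-3}]$. Since $W\ge2n+2$, this interval is contained in $[e^{-1/W^2},e^{1/W^2}]$. After the matrix product, only $O(1)$ word operations were used. ∎

Writing a vector of floats as ordinary fractions could take too many bits. The next lemma shortens the gaps between its exponents. We use the inequality

$$\|\langle y+z\rangle-\langle y\rangle\|\le2\|z\|/\|y\|\qquad(y\ne0,\ y+z\ne0),\tag{3}$$

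which follows by comparing both vectors with $(y+z)/\|y\|$.

**Lemma 5.** *Given a vector $\tilde x$ of floats, a program computes in $O(L)$ instructions a vector $\hat x\ge0$ of words with the same support, with $\|\hat x\|\le1$, and with all nonzero entries at least $W^{-5n}$. Moreover,*

$$\|\langle\hat xT^v\rangle-\langle\tilde xT^v\rangle\|\le4n/W\qquad\text{whenever }|v|\le3L\text{ and }\tilde xT^v\ne0.$$

*Proof.* Sort the nonzero entries so that $\xi_1\le\xi_2\le\cdots$. Put

$$\hat\xi_1=1,\qquad\hat\xi_{i+1}=\hat\xi_i+\min(5,\ \xi_{i+1}-\xi_i),\qquad\hat x_i=m_iW^{-\hat\xi_i}.$$

Zero entries stay zero. This takes $O(1)$ word operations. Since $1\le\hat\xi_i\le5n-4$, the bounds on $\hat x$ hold.

Split the sorted entries into groups at every exponent gap of at least 5. On each group, $\hat x$ and $\tilde x$ are proportional. Let $S$ be the first group containing a state $q$ whose row in $T^v$ is nonzero. Earlier groups contribute nothing to $\tilde xT^v$.

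The row of $q$ has sum at least $M^{-3L}=W^{-3}$, so $\|\tilde x_ST^v\|\ge W^{-\xi_q-4}$. Later groups contribute norm at most $nW^{-\xi_q-5}$. By (3),

$$\|\langle\tilde xT^v\rangle-\langle\tilde x_ST^v\rangle\|\le2n/W.$$

The same argument applies to $\hat x$ with the exponents $\hat\xi$. Since $\langle\hat x_ST^v\rangle=\langle\tilde x_ST^v\rangle$, the claim follows. ∎

### C.3 The Machine

*Proof of Theorem 3.*

**Blocks.** Choose an even $L_1$ such that $W_1=M^{L_1}\ge\max(2n+2,\ (4n+8)/\delta)$. Divide the input into phases. A phase with parameter $L$ consists of $M^L$ blocks of length $L$. Successive phases have parameters $L_1,2L_1,4L_1,\dots$.

Let $L_i$ be the length of block $i$, let $W_i=M^{L_i}$, and let $u^{(i)}$ be the concatenation of the first $i$ blocks. Summing over phases gives

$$\sum_iW_i^{-2}\le\frac2{W_1},\qquad |u^{(i)}|\le2L_iW_i,\qquad |u^{(i-1)}|\ge M^{L_i/2}\ \text{ if }L_i>L_1.\tag{4}$$

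The machine holds a vector of floats, initially $\tilde x^{(0)}=\lambda$. It also holds a *live* tracker, initially $(N_k(\lambda_S))_{S,k}$, and a *spare* tracker.

**Background job.** During block $i$, a program with its own control state does the following.

1. If $i>1$, it applies Lemma 4 in radix $W_{i-1}$ to $\tilde x^{(i-2)}$ and the saved block $i-1$, obtaining $\tilde x^{(i-1)}$. It converts the result to radix $W_i$ if necessary.
2. It applies Lemma 5 to $\tilde x^{(i-1)}$, obtaining $\hat x^{(i-1)}$. It loads this vector into the spare tracker by Lemma 3, with $\ell=5nML_i$.
3. It adds $1/W_i$ to a word that starts each phase at zero. If that word now equals 1, it resets the word and prepares counters for $L_{i+1}=2L_i$ and $L_{i+1}/2$. Otherwise $L_{i+1}=L_i$.

The job then idles. For some constant $K$, it needs at most $KL_i/2$ instructions.

**Work per symbol.** The machine updates the live tracker by Theorem 2 and appends the symbol to two queues. In the first half of a block, it then executes $K$ instructions of the job. In the second half, it instead removes two symbols from the first queue and feeds them to the spare tracker.

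The job is finished by the middle of the block, and the spare tracker catches up exactly at its end. At that point the machine copies the spare tracker over the live one. It moves the second queue to the job's input, resets its position counters, and restarts the job. All of this takes $O(1)$ instructions per symbol.

**Accuracy.** Nonnegative matrices preserve entrywise inequalities. Lemma 4 and (4) therefore give

$$e^{-2/W_1}\,x(u^{(i)})\ \le\ \tilde x^{(i)}\ \le\ e^{2/W_1}\,x(u^{(i)}).\tag{5}$$

The nonzero entries of $x(u^{(i)})$ lie in $[M^{-|u^{(i)}|-1},1]$. By (4) and (5), all exponents are $O(W_i)$, as the definition of floats requires.

Until the first block ends, the live tracker is exact. After any longer prompt $u$, it is a tracker for $x'=\hat x^{(i-1)}T^v$. Here block $i$ is the last completed block, $u=u^{(i-1)}v$, and $|v|\le L_i+L_{i+1}\le3L_i$. Supports are preserved, so $x'\ne0$. By Lemma 5, (5) and (3),

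$$\|\langle x'\rangle-\mu(u)\|\ \le\ \frac{4n}{W_i}+2\big(e^{2/W_1}-1\big)\ \le\ \frac{4n+8}{W_1}\ \le\ \delta.$$

The required code is the component $S=Q$ of the live tracker.

**Precision.** Every register has magnitude $O(1)$. During block $i$, counters, queues and words have precision $O(L_i)$. Each tracker was obtained from words, or from the fixed initial tracker, by $O(L_i)$ applications of maps from a fixed finite set of PL maps. By (D), it too has precision $O(L_i)$. By (4), at time $t\ge1$ we have $L_i\le\max(L_1,2\log_Mt)$.

Finally, $\delta$ enters only through $L_1$, which is stored in the initial registers. The maps $G_a$ do not depend on it. ∎

## D Proof of Approximation with an Affine Softmax Output

*Proof of Theorem 4.*

**Step 1: Tilting.** For small rational $\eta>0$, put $\gamma=1+\eta$ and

$$\beta=\sum_{j\ge0}\gamma^jT^j\rho=(I-\gamma T)^{-1}\rho.$$

The spectral radius of $T$ is below one. So near $\gamma=1$ the vector $\beta$ is a smooth, entrywise nondecreasing function of $\gamma$, and it equals $\mathbf 1$ at $\gamma=1$. Hence there are $C,\eta_0>0$, depending only on $\mathcal A$, such that every entry of $\beta$ lies in $[1,e^{C\eta}]\subseteq[1,2]$ for $\eta\le\eta_0$. Fix a rational $\eta=\Theta_{\mathcal A}(\epsilon)$ with $\eta\le\min(\eta_0,\ \epsilon/(C+1))$.

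Define the rational vectors $o_a=\gamma T^a\beta$ for $a\in\Sigma$ and $o_{\mathrm{EOS}}=\rho$. They are nonnegative and sum to $\beta$. After a prompt $u$, set

$$\pi(a\mid u)=\frac{\mu(u)o_a}{\mu(u)\beta}.$$

For $a\in\Sigma$ this equals $\gamma\,x(ua)\beta/(x(u)\beta)$. If $p^u_{\mathcal A}(v)>0$, every prefix of $uv$ is a prompt, and the product of these conditionals telescopes:

$$\pi^u(v)=\frac{\gamma^{|v|}\,p^u_{\mathcal A}(v)}{\mu(u)\beta}\ \ge\ \gamma^{|v|}e^{-C\eta}\,p^u_{\mathcal A}(v).\tag{6}$$

**Step 2: Logits.** Apply Theorem 3 with $\delta=\eta/(8(1+|\overline\Sigma|))$.

Let $f$ be a PL function with $|f-\log|\le\delta$ on $[\delta/16,4]$. To obtain it, take rational nodes in geometric progression with ratio $1+\theta$, where $\sqrt\delta/2\le\theta\le\sqrt\delta$. Linear interpolation of $\log$ at these nodes has error at most $\theta^2/8$. Then replace the values at the nodes by rationals within $\delta/2$. The result has one hidden layer with $O(\delta^{-1/2}\log(2/\delta))$ units.

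From the code $(r_0,r_1,r_2)$ of Theorem 3, compute for each $a\in\overline\Sigma$

$$H_a=\operatorname*{median}_{k}\ \Big[f\big(r_k(o_a+2\delta\mathbf 1)\big)-f(r_k\mathbf 1)\Big].$$

The map $H$ has fixed depth and $O_{\mathcal A}(\epsilon^{-1/2}\log(2/\epsilon))$ units. Theorem 1 gives an Elman RNN of the claimed size and precision with $Eh(u)=H(z(u))$. Let $p_{\mathcal R}(\cdot\mid u)=\mathrm{softmax}(Eh(u))$.

The logits are bounded, so the probability of EOS is bounded away from zero. Generation therefore terminates almost surely after every string.

**Step 3: One symbol.** Fix a prompt $u$ and write $\mu=\mu(u)$. Let $\mu'=\langle x'\rangle$ be the approximation from Theorem 3, and put $s_a=\mu'o_a+2\delta$. The entries of $o_a$ lie in $[0,2]$, so

$$\mu o_a\le s_a\le\mu o_a+4\delta,\qquad 2\delta\le s_a\le4.$$

At least two $r_k$ have the form $c_k\mu'$ with $c_k\in(1/32,1]$. For these, both arguments of $f$ lie in $[\delta/16,4]$, so the bracket in the definition of $H_a$ is within $2\delta$ of $\log s_a$. The same is then true of the median. Using $\mu\beta\ge1$,

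$$p_{\mathcal R}(a\mid u)\ \ge\ e^{-4\delta}\frac{s_a}{\sum_{a'}s_{a'}}\ \ge\ e^{-4\delta}\frac{\mu o_a}{\mu\beta+4\delta|\overline\Sigma|}\ \ge\ e^{-\eta/2}\,\pi(a\mid u)\ \ge\ \gamma^{-1}\pi(a\mid u).$$

**Step 4: Whole continuations.** If $p^u_{\mathcal A}(v)=0$, there is nothing to prove. Otherwise apply Step 3 to the $|v|+1$ factors of $p^u_{\mathcal R}(v)$ and use (6):

$$p^u_{\mathcal R}(v)\ \ge\ \gamma^{-|v|-1}\pi^u(v)\ \ge\ e^{-(C+1)\eta}\,p^u_{\mathcal A}(v)\ \ge\ e^{-\epsilon}\,p^u_{\mathcal A}(v).\qquad∎$$

## E Proofs of Optimality

All three automata have the alphabet $\{\mathtt a,\mathtt b\}$.

*Proof of Theorem 5.* There are $2^{O(D\psi)}$ vectors in $\mathbb Q^D$ of precision at most $\psi$. It therefore suffices to count hidden states that must be distinct.

For the first claim, let $\mathcal A_1$ have

$$\lambda=(\tfrac12,\tfrac12),\qquad T^{\mathtt a}=\tfrac18\,\mathrm{diag}(6,1),\qquad T^{\mathtt b}=\tfrac18\,\mathrm{diag}(1,6),\qquad\rho=(\tfrac18,\tfrac18)^\top.$$

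For $j>i$, the probability of $\mathtt a$ is $7/16$ after $\mathtt a^i\mathtt b^i$ and at least $37/56$ after $\mathtt a^j\mathtt b^i$. These differ by more than $1/5$. By (1), a $\frac1{10}$-covering LM has next-symbol errors below $1/10$. Hence $h(\mathtt a^i)\ne h(\mathtt a^j)$, which gives $t+1$ distinct states on strings of length at most $t$.

For the second claim, let $\mathcal A_2$ have

$$\lambda=(1,0),\qquad T^{\mathtt a}=\tfrac18\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad T^{\mathtt b}=\tfrac18\begin{pmatrix}1&1\\0&2\end{pmatrix},\qquad\rho=(\tfrac58,\tfrac12)^\top.$$

Then $x(u)=8^{-|u|}(1,N)$, where $N$ is the binary value of $u$ with $\mathtt a=0$ and $\mathtt b=1$. The probability of EOS after $u$ is $(5+4N)/(8+8N)$, which determines $N$. A weakly equivalent LM has total mass one, so it has the same prefix probabilities and the same conditionals. Its $2^t$ hidden states on strings of length $t$ are therefore distinct. ∎

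*Proof of Theorem 6.* Let $\mathcal A_3$ have

$$\lambda=(\tfrac12,\tfrac12),\qquad T^{\mathtt a}=\begin{pmatrix}\frac12&0\\0&\frac14\end{pmatrix},\qquad T^{\mathtt b}=\begin{pmatrix}0&\frac12\\\frac14&0\end{pmatrix},\qquad\rho=(0,\tfrac12)^\top.$$

Both entries of $x(u)$ are always positive, so the LM has full support. Moreover,

$$p_{\mathcal A_3}(\mathtt a^s)=2^{-2s-2},\qquad p_{\mathcal A_3}(\mathtt a^s\mathtt b)=2^{-s-3}.$$

Since ReLU is 1-Lipschitz, $\|h(u\mathtt a)-h(u\mathtt b)\|\le\|V([\![\mathtt a]\!]-[\![\mathtt b]\!])\|$ for all $u$. The output function and log-softmax are also Lipschitz. So there is a constant $K$ with

$$p_{\mathcal R}(\mathrm{EOS}\mid u\mathtt a)\ge2^{-K}p_{\mathcal R}(\mathrm{EOS}\mid u\mathtt b)\qquad\text{for all }u.$$

Let $\Delta$ be the maximum in the theorem. For $0\le s<t$,

$$2^{-K}p_{\mathcal R}(\mathtt a\mid\mathtt a^s)\ \le\ \frac{p_{\mathcal R}(\mathtt a^{s+1})}{p_{\mathcal R}(\mathtt a^s\mathtt b)}\ \le\ 2^{2\Delta-s-1}.$$

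Multiplying over $s$ gives

$$-2t-2-\Delta\ \le\ \log_2p_{\mathcal R}(\mathtt a^t)\ \le\ t(K+2\Delta)-\frac{t(t+1)}2.$$

Thus $(2t+1)\Delta\ge t^2/2-O(t)$, and so $\Delta\ge t/4-O(1)$. ∎
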